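# Near-Optimal Empirical Importance Weights in Almost-Linear Time for Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** This work shows that a change of probability measure can reach quasi-Monte Carlo accuracy at almost the cost of Monte Carlo, even when the proposal distribution is unknown. We are given $n$ independent samples from an arbitrary proposal on a cube of fixed dimension $d$. The target can be sampled, and its distribution function can be integrated over boxes. If the density ratio is at most $B$, then for every fixed $\gamma>0$ a randomized algorithm computes nonnegative, normalized weights in $O(n^{1+\gamma})$ real arithmetic operations. With high probability, the weighted empirical distribution function is within $O(B(\log n)^{2d+4}/n)$ of the target in the $L_2$-norm. This error is worst-case optimal up to the logarithmic factor. No smoothness or lower bound on any density is required. The result extends to unbounded density ratios and, given the target's spline moments, to kernel mean matching in Sobolev spaces of order $d/2<s\le d$. In contrast, finding the $L_2$-optimal weights to high accuracy on arbitrary inputs is as hard as linear programming, already for $d=2$.

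**Keywords** change of measure · importance weight · discrepancy · kernel mean matching · almost-linear time

## 1 Introduction

Suppose that an expensive model has been run at $n$ independent samples from a *proposal distribution*, and that its statistics are needed under a different *target distribution*. If the density ratio is available and bounded, importance sampling reweights the runs in linear time, with error of order $n^{-1/2}$. If the proposal is known only through the samples, the weights must be found in another way.

Amaral, Allaire and Willcox (2017) choose the probability weights that minimize the $L_2$-distance between the weighted empirical distribution function and the target distribution function. They prove convergence without a rate, and they observe that these weights can outperform the true density ratio. For $d=1$ they give a closed form. For $d>1$ they rely on first-order solvers and identify ill-conditioning as a numerical obstacle.

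This leaves the question of whether the gain in accuracy survives when computing time is counted. The standard guarantee for the Frank–Wolfe algorithm needs about $n^2$ iterations, each of cost $n$, to certify an error of $1/n$. Accelerated gradient descent with fast matrix products needs about $n$ iterations. At that cost, time $t$ buys an error of $t^{-1/2}$, which is again the Monte Carlo rate.

Earlier work addresses parts of the question. Kernel mean matching (Huang et al. 2007) and energy balancing (Huling and Mak 2024) allow an unknown proposal, but lead to similar quadratic programs. Hayakawa et al. (2022) and Hayakawa (2026) bound the error of positive weights on samples from the target itself. Neumayer et al. (2026) obtain nearly optimal positive weights on samples from a known density, through a linear feasibility problem. Thinning gives nearly optimal discrepancy for uniform samples in nearly linear time (Dwivedi et al. 2019, Ezeunala et al. 2026), and it extends to two samples from one common distribution (Smirnov and Vershynin 2026, Lei 2026). The thinning results control the stronger supremum norm, but they do not change the measure. We know of no earlier almost-linear algorithm with nearly optimal error for an arbitrary unknown proposal when $d\ge2$.

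We give such an algorithm for every fixed $d$, assuming that the target can be sampled and that elementary integrals of it can be evaluated. For bounded density ratios, time $t$ then buys an $L_2$-error of $O(t^{-1+\gamma})$ for every $\gamma>0$. The algorithm places the mass on target samples and drains it into the proposal samples through $O(\log^2 n)$ multiplicative updates. The masses stay positive automatically. Each update needs only an unconstrained regression with a symmetric loss, which we solve in almost-linear time.

Several ingredients are borrowed. The updates and their analysis resemble boosting and its margin theory (Schapire et al. 1998). The initial step is a smoothed version of the weight adaptation in Neumayer et al. (2026). The regression solver uses the multiscale Lewis weights, iterated covering and iterative refinement of Jambulapati et al. (2024), which build on Bourgain et al. (1989) and Cohen and Peng (2015). Its recursion is a nonlinear analogue of the regularized preconditioning chains of Dereziński and Sidford (2025), with acceleration as in Lin et al. (2015). The principal new step is the draining scheme, which removes the positivity constraints without knowledge of the density ratio.

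Section 2 states the problem, and Section 3 formulates the algorithm. Section 4 proves the main theorem, using the regression solver developed in Section 5. Section 6 presents consequences, lower bounds and the reduction from linear programming. Section 7 concludes.

## 2 Problem Statement

This section fixes the distances, the information available and the conventions.

Let $\mu$ (the proposal) and $\nu$ (the target) be Borel probability measures on $[0,1]^d$. We receive independent samples $x^1,\dots,x^n$ from $\mu$ and $y^1,\dots,y^n$ from $\nu$. Their empirical measures are $\mu_n$ and $\nu_n$. Write $\xi g=\int g\,d\xi$, and let $F_\xi$ be the distribution function of $\xi$. We seek weights such that

$$\mu_{\mathbf w}=\frac1n\sum_{i=1}^n w_i\delta_{x^i},\qquad w_i\ge0,\qquad \sum_{i=1}^n w_i=n, \tag{1}$$

is close to $\nu$. We treat two distances, each with exponents $a$ and $b$.

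* **Case A.** $\operatorname{dist}(\xi,\nu)=\|F_\xi-F_\nu\|_{L_2([0,1]^d)}$, with $a=1$ and $b=2d+4$. This is the criterion of Amaral et al. (2017).
* **Case B.** $\operatorname{dist}(\xi,\nu)=\sup\{|\xi g-\nu g|:\|g\|_{H^s([0,1]^d)}\le1\}$, where $d/2<s\le d$, with $a=s/d$ and $b=6$. This is kernel mean matching with a Sobolev kernel.

In Case A we may evaluate integrals of $F_\nu$ over boxes. In Case B we may evaluate $\nu$-integrals of dyadic tensor-product B-splines. Each evaluation counts as one operation, as do real arithmetic, elementary functions, and uniform or Gaussian random draws.

The mismatch between the measures is described by

$$\tau(B)=\sup_{E\text{ Borel}}\big(\nu(E)-B\mu(E)\big),\qquad B\ge1. \tag{2}$$

If $h=d\nu/d\mu$ exists, then $\tau(B)=\mu(h-B)_+$. In particular, $\tau(B)=0$ when $h\le B$.

Throughout, $n\ge3$ and $L=\log n$. *With high probability* means with probability at least $1-n^{-c}$, for any prescribed constant $c$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d,s,\gamma,c$, but not on $n,B,\mu,\nu$. The notation $\tilde O$ also hides powers of $L$. *Polynomially bounded* means at most $n^{O(1)}$. We take union bounds over polynomially many events without comment.

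## 3 Numerical Formulation

Section 3.1 replaces both distances by Euclidean norms of sparse features. Section 3.2 gives the algorithm.

### 3.1 Sparse Features

For a map $\phi$ from the cube to a Euclidean space, write $g(x)=\langle g,\phi(x)\rangle$ and $\|\xi\|_\phi=\|\int\phi\,d\xi\|$.

**Lemma 1** *In each case there is a map $\phi$ with the following properties.*

1. *One coordinate equals $1/\sqrt2$, and $\|\phi(x)\|\le1$.*
2. *The coordinates form $P$ groups, where $P\lesssim L^d$ in Case A and $P\lesssim L$ in Case B. Each group has a polynomially bounded parameter $k\ge1$ and at most $k$ coordinates. At any $x$, at most one of them is nonzero, and its square is at most $k^{1-2a}$.*
3. *For probability measures, $\operatorname{dist}(\xi,\xi')\lesssim\|\xi-\xi'\|_\phi+1/n$.*
4. *The nonzero entries of $\phi(x)$, and any one entry of $\nu\phi$, can be computed in $\tilde O(1)$ operations.*

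*Proof* In Case A, take the tensor Haar coefficients of the indicator of $[x,\mathbf 1]$, up to resolution $2^{-J}$ in each variable, where $J=\lceil2\log_2n\rceil$. Group them by level $\mathbf j\in\{0,\dots,J\}^d$, with level zero denoting the constant function. Property 2 holds with $k=2^{j_1+\dots+j_d}$. The omitted part of the indicator has squared norm at most $d2^{-J}$. The $\xi$-average of these indicators is $F_\xi$, which gives Properties 3 and 4.

In Case B, let $\mathsf N$ be the tensor-product cardinal B-spline of order $d+2$. By DeVore and Popov (1988), every $g\in H^s([0,1]^d)$ has an expansion

$$g=\sum_{j\ge0}\sum_{\mathbf m}c_{j,\mathbf m}\mathsf N(2^j\cdot-\mathbf m),\qquad \sum_{j,\mathbf m}2^{j(2s-d)}c_{j,\mathbf m}^2\lesssim\|g\|_{H^s}^2 .$$

Take the features $2^{-j(s-d/2)}\mathsf N(2^jx-\mathbf m)$ for $j\le\lceil\log_2n/(s-d/2)\rceil$. The omitted levels contribute $O(\|g\|_{H^s}/n)$ uniformly, which gives Property 3. Group the features by $j$ and by the residue of $\mathbf m$ modulo $d+2$. Property 2 holds with $k=2^{jd}$, and Property 4 is immediate.

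In both cases the feature vector has bounded norm. Scale it down by a constant and append the coordinate $1/\sqrt2$ as its own group. □

### 3.2 Draining the Target Samples

For a sufficiently large constant $C_1$, set

$$T=\lceil64L\rceil,\quad K=\lceil\log_2n\rceil,\quad \theta=\frac1{KTL},\quad \varepsilon=C_1P^2L^2\Big(\frac Bn\Big)^a,\quad \bar z=\frac{256TB}{n}.$$

We use a Huber loss whose slope keeps growing slowly:

$$\ell(t)=\int_0^t\sigma,\qquad \sigma(t)=\begin{cases}t,&|t|\le1,\\ \operatorname{sign}(t)(1+\theta\log|t|),&|t|>1.\end{cases} \tag{3}$$

The function $\sigma$ is $1$-Lipschitz, and $\ell(t)\ge\max(0,|t|-1/2)$.

Below, $p$ ranges over all $2n$ samples, counted with multiplicity. Every minimizer is computed to within $n^{-2}$ in norm.

**Algorithm 1**

0. If $\varepsilon>1$, return equal weights.
1. Compute the minimizer $g$ of
$$\tfrac12\varepsilon^2\|g\|^2+\tfrac12\nu_n\ell(g)+(\nu_n-\nu)g. \tag{4}$$
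Give $y^j$ the mass $z_{y^j}=(1+\sigma(g(y^j))/2)/n$. Set $W_1=\dots=W_n=0$.
2. Perform the following *phase* at most $K$ times.
   * Let $m$ be the total mass on the target samples. If $m<2T\varepsilon$, go to Step 3.
   * Give each proposal sample the mass $z_{x^i}=n^{-2}$.
   * Repeat $T$ times. Set $\chi_p=1$ if $p$ is a target sample or $z_p\ge\bar z$, and set $\chi_p=0$ otherwise. Compute the minimizer $g$ of
   $$\frac{\varepsilon^2}{2m}\|g\|^2+\sum_pz_p\big[\ell(g(p))-\chi_pg(p)\big], \tag{5}$$
   and update
   $$z_p\leftarrow z_p\Big(1+\frac{\sigma(g(p))-\chi_p}{8}\Big). \tag{6}$$
   * Add the final mass of each $x^i$ to $W_i$.
3. Return $w_i=nW_i/\sum_jW_j$ if $\sum_jW_j\ge1/2$, and equal weights otherwise.

The algorithm also returns equal weights if a mass becomes negative or a subroutine exceeds its time bound. We will see that, with high probability, neither happens.

## 4 Convergence

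This section proves the error bound. We first establish two uniform properties of the samples. Given these properties, the analysis of the phases is deterministic.

A *$(\zeta,t)$-net* for a class $\mathcal Y$ of nonnegative functions is a deterministic family that contains, for each $y\in\mathcal Y$, a function $\tilde y$ with $|y-\tilde y|\le\zeta(y+t)/8$ everywhere.

**Lemma 2** *Let $\hat S$ be the counting measure of $M$ independent random points, let $S=\mathbb E\hat S$, and let $0<\zeta\le1/12$.*

*(i) If $\mathcal Y$ has a $(\zeta,t)$-net of size at most $e^A$, then with high probability, for all $y\in\mathcal Y$,*

$$\begin{aligned}\hat S(y>(1+\zeta)t)&\le(1+\zeta)S(y>t)+O((A+L)/\zeta),\\ (1-\zeta)S(y>(1+\zeta)t)&\le\hat S(y>t)+O((A+L)/\zeta).\end{aligned}$$

*(ii) Suppose that all $y\in\mathcal Y$ are at most $t_1$, and that such nets exist for $0<t_0\le t\le t_1$ with $A=A(t)$ nonincreasing. If $\zeta^{-1}\log(t_1/t_0)$ is polynomially bounded, then with high probability, for all $y\in\mathcal Y$,*

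$$|\hat Sy-Sy|\le4\zeta Sy+2Mt_0+O\Big(\zeta^{-1}\int_{t_0}^{t_1}(A(t)+L)\,dt\Big).$$

*Proof* The set $E=\{\tilde y>(1+\zeta/2)t\}$ satisfies $\{y>(1+\zeta)t\}\subset E\subset\{y>t\}$. Bernstein's inequality and a union bound give $|\hat S(E)-S(E)|\le\zeta S(E)+O((A+L)/\zeta)$ for all these sets. This proves (i).

For (ii), apply (i) at the points $t_0(1+\zeta)^j\le t_1$. By monotonicity, both inequalities then hold for every $t\in[t_0,t_1]$, with the threshold $(1+\zeta)^2t$ on the left. Integrate in $t$, bounding the integrands by $M$ on $[0,t_0]$. Finally use $(1+\zeta)^3\le1+4\zeta$ and $(1-\zeta)(1+\zeta)^{-2}\ge1-4\zeta$. □

**Lemma 3** *Suppose $\varepsilon\le1$. With high probability, every vector $g$ satisfies*

$$|(\nu_n-\nu)g|\le\tfrac12\nu_n|g|+\varepsilon\|g\|. \tag{7}$$

*Moreover, for all $m\in[\varepsilon,4]$ and all $g_1,\dots,g_T$ of norm at most $2m/\varepsilon$, the function $\bar\sigma=T^{-1}\sum_t\sigma(g_t)$ satisfies*

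$$\nu_n(\bar\sigma>3/4)\le2B\mu_n(\bar\sigma>1/2)+2\tau(B)+m/32. \tag{8}$$

*Proof* Let $\|g\|\le1$, and let $t\le1$ with $1/t$ polynomially bounded. In a group with parameter $k$, round the entries of $g$ toward zero to multiples of $\delta=tk^{a-1/2}/P$. Over all groups, this changes $g(x)$ by at most $t$.

At most $\min(k,\delta^{-2})\le(P/t)^{1/a}$ rounded entries in a group are nonzero, and each has polynomially many possible positions and values. The unit ball therefore has a uniform $t$-approximation by a family of logarithmic size

$$O\big(P^{1+1/a}L\,t^{-1/a}\big). \tag{9}$$

Apply Lemma 2(ii) to the positive and negative parts of these functions, with $\zeta=1/12$, $t_1=1$ and $t_0=P^2L^2n^{-a}$. Since $\int_{t_0}^1t^{-1/a}dt\le Lt_0^{1-1/a}$, it gives $|\nu_ny-\nu y|\le\nu y/3+O(t_0)$. Hence $|\nu_ny-\nu y|\le\nu_ny/2+O(t_0)$. Add the two parts and use $t_0\le\varepsilon/C_1$ to obtain (7).

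Next fix an integer $R\le n$, and consider $y=\bar\sigma_+$ with all $\|g_t\|\le R$. By (9), this class has nets at constant scale of logarithmic size $O(TP^{1+1/a}LR^{1/a})$. Apply Lemma 2(i) with $\zeta=1/12$, at $t=2/3$ for the target samples and at $t=1/2$ for the proposal samples. With $Q=O(P^{1+1/a}L^2R^{1/a}/n)$, we obtain

$$\nu_n(\bar\sigma>\tfrac34)\le\tfrac{13}{12}\nu(\bar\sigma>\tfrac23)+Q,\qquad \tfrac{11}{12}\mu(\bar\sigma>\tfrac23)\le\mu_n(\bar\sigma>\tfrac12)+Q.$$

By (2), these give (8) with $3BQ$ in place of $m/32$.

Take $R=\lceil2m/\varepsilon\rceil\le n$. Since $m\le4$ and $a\le1$, we have $R^{1/a}\lesssim m\varepsilon^{-1/a}$. Also $\varepsilon^{1/a}\ge C_1P^{1+1/a}L^2B/n$. Thus $3BQ\lesssim m/C_1$, which proves (8) for large $C_1$. □

We can now state the main result. Its running time relies on Theorem 2, which is proved independently in Section 5.

**Theorem 1** *Fix $d$, $\gamma>0$, and Case A or B, with the access to the target described in Section 2. For all $\mu,\nu$ and $B\ge1$, Algorithm 1 can be implemented in $O(n^{1+\gamma})$ operations. Its weights satisfy (1), and with high probability*

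$$\operatorname{dist}(\mu_{\mathbf w},\nu)\lesssim\tau(B)+(\log n)^b\Big(\frac Bn\Big)^a,\qquad \max_iw_i\lesssim B\log^2n. \tag{10}$$

*Proof* If $\varepsilon>1$, equal weights satisfy (10). Assume $\varepsilon\le1$. For large $C_1$ we then have $\bar z\le1$ and $\varepsilon\ge8/n$. Assume also that (7) and (8) hold and that all minimizations succeed. We write $g^*$ for exact minimizers.

*Initialization.* By (7), the objective (4) is at least $\frac12\varepsilon^2\|g\|^2-\varepsilon\|g\|-\frac14$. It vanishes at zero, so $\varepsilon\|g^*\|\le1+\sqrt{3/2}$. Its stationarity condition is

$$\nu_n\big[(1+\sigma(g^*)/2)\phi\big]-\nu\phi=-\varepsilon^2g^*.$$

The initial masses therefore represent $\nu$ to within $3\varepsilon$ in $\|\cdot\|_\phi$. Whenever $\|g\|\le n$,

$$|\sigma(g(p))|\le1+\frac1{KT}. \tag{11}$$

In particular, the initial masses lie in $[0,2/n]$.

*One update.* We show by induction that all masses stay positive, that each target mass stays at most $4/n$, and that the total mass $Z=\sum_pz_p$ within a phase stays at most $2m$. In particular, $m\le4$.

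Since $\ell(t)-\chi_pt\ge-1/2$, comparison with zero in (5) gives $\varepsilon^2\|g^*\|^2/m\le Z\le2m$. The computed vector thus has $\|g\|\le2m/\varepsilon\le n$, and (11) applies. All factors in (6) are positive, and those with $\chi_p=1$ are at most $1+1/(8KT)$. Over the whole run, a target mass grows by at most a factor $e^{1/8}$.

Stationarity in (5) reads

$$\sum_pz_p\big(\sigma(g^*(p))-\chi_p\big)\phi(p)=-\frac{\varepsilon^2}{m}g^*.$$

Hence one update changes $\sum_pz_p\phi(p)$ in norm by at most

$$\tfrac18\big(\sqrt2\,\varepsilon+Zn^{-2}\big)\le\varepsilon/2. \tag{12}$$

The constant coordinate shows that $Z$ changes by at most $\varepsilon$. Thus $Z\le m+1/n+T\varepsilon\le2m$, which closes the induction.

*One phase.* Let $g_1,\dots,g_T$ be the vectors of the phase, and let $\bar\sigma$ be as in Lemma 3. Consider a proposal sample $x$ whose mass is below $\bar z$ at all $T+1$ times. Its mass starts at $n^{-2}$ and ends below $1$. Using (11) and $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we get

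$$\frac T8\bar\sigma(x)-\frac T{32}\le2L,\qquad\text{so}\qquad\bar\sigma(x)\le\frac12 .$$

At any one time, at most $2m/\bar z$ samples have mass at least $\bar z$. Therefore

$$\mu_n(\bar\sigma>1/2)\le\frac{2m(T+1)}{n\bar z}\le\frac m{64B}.$$

By (8), the target samples with $\bar\sigma>3/4$ carry total mass at most $m/4+8\tau(B)$ at the end of the phase. Every other target mass has been multiplied by at most

$$\exp\big(T(\bar\sigma-1)/8\big)\le e^{-T/32}\le1/4.$$

The target mass left after the phase is thus at most $m/2+8\tau(B)$.

*The output.* When Step 2 ends, the target mass is at most $\max(2T\varepsilon,\ 4/n+16\tau(B))$. Each phase introduces mass $1/n$ and makes $T$ updates obeying (12). Consequently

$$\Big\|\sum_iW_i\delta_{x^i}-\nu\Big\|_\phi\lesssim\tau(B)+L^2\varepsilon. \tag{13}$$

The constant coordinate bounds $|\sum_iW_i-1|$ by the same quantity, so normalization preserves (13). If $\sum_iW_i<1/2$, the right side of (13) is bounded below by a constant, and equal weights suffice. Lemma 1 and $P^2L^4\lesssim L^b$ give the first bound in (10).

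A proposal mass is at most $5\bar z/4$ just after it crosses $\bar z$. While it remains above $\bar z$, it grows by at most a factor $e^{1/8}$. Thus $W_i\le2K\bar z$, which gives the second bound.

*Cost.* After division by the coefficient of $\frac12\|g\|^2$, each of the $O(L^2)$ problems (4) and (5) has the form (14) below, plus a linear term. Its total weight is $U\le32/\varepsilon^2$. Take $q=1/(2a)$ in (15). By Hölder's inequality, a group with parameter $k$ contributes at most $k^{1-q}(Uk^{1-2a})^q=U^q$ to $N(u)$. Hence $N(u)\le PU^q\lesssim n$.

Only the values of $g$ at the samples are needed. These involve $\tilde O(n)$ coordinates of the linear term. Theorem 2, applied with $\gamma/2$, gives the running time. □

**Corollary 1** *If the target is available only through $y^1,\dots,y^n$, then Theorem 1 holds with $\operatorname{dist}(\mu_{\mathbf w},\nu_n)$ on the left side of (10).*

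*Proof* In Step 1, give every target sample mass $1/n$. No other step uses integrals of $\nu$. □

## 5 Solving the Regression Problems

This section is self-contained apart from the loss (3) and Lemma 2, and its notation is local. We first reduce a regression to smaller ones by sampling. We then combine this reduction recursively with acceleration.

Let $\phi_i$, $i\in\mathcal I$, be vectors with $\tilde O(1)$ nonzero entries and $1/2\le\|\phi_i\|^2\le1$. Write $f_i=\langle f,\phi_i\rangle$. An *instance* asks for the minimizer of

$$G(f)=\tfrac12\|f\|^2+\sum_{i\in\mathcal I}u_i\,\ell(o_i+f_i),\qquad u_i>0. \tag{14}$$

An additional linear term is absorbed by translating $f$, which changes only the offsets $o_i$. We store only the coordinates that occur in some $\phi_i$. For fixed $q\in[1/2,1]$, define

$$N=N(u)=\sum_{c}\Big(\sum_iu_i\phi_{i,c}^2\Big)^q,\qquad U=\sum_iu_i\le2N^{1/q}, \tag{15}$$

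where $c$ ranges over coordinates.

**Theorem 2** *Suppose $0<\theta\le1$ and $1/\theta=\tilde O(1)$. Suppose that $|\mathcal I|$, $N$, $\max_i|o_i|$ and $1/\eta$ are polynomially bounded. For each fixed $\gamma>0$, the minimizer of (14) can be computed to within $\eta$, with high probability, in $O((|\mathcal I|+N)n^\gamma)$ operations.*

Call another instance *small* if it has $\tilde O(1+N)$ indices and weights $\tilde u$ with $N(\tilde u)\le2N$.

Small instances arise by sampling. Given weights $m_i\le u_i$ and probabilities with $\sum_ip_i=\tilde O(1+N)$, keep each index independently with probability $p_i$ and give it weight $\tilde m_i=m_i/p_i$. With high probability, $\tilde O(1+N)$ indices remain. Concavity gives $\mathbb EN(\tilde m)\le N$, so one of $O(L)$ independent draws has $N(\tilde m)\le2N$, with high probability. We always use such a draw. A property that holds with high probability for one draw holds for all of them.

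### 5.1 The Loss and Its Sampling Weights

Fix a current iterate $f$, and put

$$\beta_i=\max(1,|o_i+f_i|),\qquad\psi_i(t)=\frac{t^2}{\beta_i+|t|},$$

$$D_i(t)=\ell(o_i+f_i+t)-\ell(o_i+f_i)-\sigma(o_i+f_i)t.$$

**Lemma 4** *On any polynomially bounded range of $t,t'$, there is $\Gamma=\tilde O(1)$, with $\Gamma\ge1$ and independent of $f$, such that for $0<\zeta\le1$,*

$$\psi_i(t)\le\Gamma D_i(t),\qquad tD_i'(t)\ge(1+1/\Gamma)D_i(t), \tag{16}$$

$$|D_i(t)-D_i(t')|\le\frac\zeta8D_i(t)+\frac\Gamma\zeta\psi_i(t-t'). \tag{17}$$

*Proof* Drop the index. Along the segment of length $|t|$ from the base point, $\sigma'\ge\theta/(\beta+|t|)$. Taylor's formula shows that both $D(t)$ and $tD'(t)-D(t)$ are at least $\theta\psi(t)/2$.

We also have $|D'(t)|\le CL|t|/(\beta+|t|)$ for a constant $C\ge1$. If $|t|\le\beta/2$, this holds because $\sigma'\le2/\beta$ along the segment. Otherwise both endpoints have modulus at most $3|t|$, so $|\sigma|=O(L)$ there. Hence $D\le tD'\le CL\psi$, and (16) follows.

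Let $e=|t-t'|$. The derivative bound gives

$$|D(t)-D(t')|\le CL\,\frac{e(|t|+e)}{\beta+|t|+e}.$$

Set $\delta=\zeta\theta/(32CL)$. If $e\le\delta|t|$, the right side is at most $2CL\delta\psi(t)\le\zeta D(t)/8$. Otherwise it is at most $2CL\psi(e)/\delta$. □

Let $E_0\ge U^2$ and $E_k=2^{-k}E_0$. For weights $m_i^k$, define

$$M_k=\mathrm{Id}+\sum_im_i^k\phi_i\phi_i^\top,\quad h_i^k=(\phi_i^\top M_k^{-1}\phi_i)^{1/2},\quad r_i^k=\sqrt{E_k}\,h_i^k,\quad\lambda_i^k=m_i^k(h_i^k)^2.$$

**Lemma 5** *With high probability, $\tilde O(|\mathcal I|)$ operations and $\tilde O(1)$ small instances suffice to compute weights for $0\le k\le O(L)$, together with constant-factor estimates of all $\lambda_i^k$, such that*

$$m_i^k\asymp\frac{u_i}{\beta_i+r_i^k},\qquad r_i^{k+1}\asymp r_i^k,\qquad h_i^0\ge\frac12,\qquad\sum_i\lambda_i^k\le N. \tag{18}$$

*Proof* Set $\hat h_i^{-1}=1$ and

$$m_i^k=\frac{u_i}{\beta_i+\sqrt{E_k}\,\hat h_i^{k-1}},$$

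where $\hat h_i^k$ will estimate $h_i^k$ within a factor $2$. Since $\sum_im_i^0\le1$, we have $h_i^0\in[1/2,1]$. Thus $m^1$ and $m^0$ agree within a factor $32$.

If $m^k$ and $m^{k-1}$ agree within a factor $32$, then $h^k$ and $h^{k-1}$ agree within $\sqrt{32}$. Hence $m^{k+1}$ and $m^k$ agree within $\sqrt2\cdot4\sqrt{32}=32$. This induction proves the first two relations in (18). For the last, note that $m^k\le u$ and

$$\sum_i\lambda_i^k=\operatorname{tr}(\mathrm{Id}-M_k^{-1})\le\sum_c\Big(1-\frac1{(M_k)_{cc}}\Big)\le N(m^k)\le N.$$

It remains to compute $\hat h^k$. The known numbers $m_i^k(\hat h_i^{k-1})^2$ estimate $\lambda_i^k$ within a constant factor. Sample $m^k$ with probabilities equal to a large multiple of $L$ times these numbers, truncated at $1$. By the matrix Bernstein inequality (Tropp 2012), the sampled matrix satisfies $\frac12M_k\preceq\tilde M\preceq\frac32M_k$ with high probability.

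Generate a centered Gaussian vector $\xi$ with covariance $\tilde M$, by adding independent standard Gaussian multiples of the vectors $\sqrt{\tilde m_i}\phi_i$ to a standard Gaussian vector. Then $(\tilde M^{-1}\xi)_i$ has variance $\phi_i^\top\tilde M^{-1}\phi_i$. Root mean squares over $O(L)$ repetitions give all $\hat h_i^k$, as in Spielman and Srivastava (2011).

The vector $v=\tilde M^{-1}\xi/\|\xi\|$ has norm at most $1$, so every $v_i$ lies where $\ell$ is quadratic. It is therefore the stationary point, and hence the minimizer, of

$$\tfrac12\big\|v-\xi/\|\xi\|\big\|^2+\sum_i\tilde m_i\ell(v_i).$$

This is a small instance. Inverse-polynomial accuracy suffices, because $(h_i^k)^2\ge1/(2+2U)$ and $\|\xi\|$ is polynomially bounded with high probability. □

### 5.2 Reduction to Small Instances

Let $D(v)=\frac12\|v\|^2+\sum_iu_iD_i(v_i)$, and let $\tilde D$ be the same expression with sampled weights $\tilde u$.

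We use the dual Sudakov inequality (Ledoux and Talagrand 1991, Section 3.3) in the following form. Given $M$ unit vectors $e_i$ and $t>0$, the Euclidean unit ball is a union of at most $\exp(Ct^{-2}\log(2M))$ sets, on each of which every $\langle e_i,\cdot\rangle$ varies by at most $t$.

**Lemma 6** *Let $E$ and $1/E$ be polynomially bounded, and let $\zeta\le1/12$ with $1/\zeta=\tilde O(1)$. At the cost stated in Lemma 5, one can find the weights $\tilde u$ of a small instance such that, with high probability,*

$$|\tilde D(v)-D(v)|\le7\zeta E\qquad\text{for all }v\in V=\{D\le E\}.$$

*Proof* Apply Lemma 5 with $E_0=\max(U^2,32E)$. Use enough scales that the last $E_k$ is below $n^{-C}E$, for a large constant $C$. Sample $u$ with $p_i=\min(1,\Lambda\sum_k\hat\lambda_i^k)$, where $\hat\lambda_i^k$ are the estimates and $\Lambda\ge1$ will be polylogarithmic. By (18), $\sum_ip_i=\tilde O(N)$.

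Call a subset of $V$ *$k$-narrow* if any two of its members satisfy $|v_i-v_i'|\le r_i^k$ for all $i$. The set $V$ is $0$-narrow, since $\|v\|\le\sqrt{2E}$ on $V$.

Let $v,v'$ lie in a $k$-narrow set. From (16), (18) and $\psi_i(t-t')\le4\psi_i(t)+4\psi_i(t')$, we get

$$(v-v')^\top M_k(v-v')\lesssim\|v-v'\|^2+\sum_iu_i\psi_i(v_i-v_i')\lesssim\Gamma E.$$

In the norm defined by $M_k$, the functionals $v\mapsto v_i/r_i^k$ have norm $E_k^{-1/2}$. By the dual Sudakov inequality and $r_i^{k+1}\asymp r_i^k$, a $k$-narrow set splits into $\exp(O(L\Gamma E/E_k))$ sets that are $(k+1)$-narrow. The exponents form a geometric series. Hence $V$ is a union of $\exp(O(L\Gamma E/E_k))$ sets that are $k$-narrow.

Put $y_v(i)=u_iD_i(v_i)/p_i$ if $p_i<1$, and $y_v(i)=0$ otherwise. Regard a discarded index as a dummy point at which all $y_v$ vanish. In the notation of Lemma 2, we then have $\tilde D(v)-D(v)=\hat Sy_v-Sy_v$ and $Sy_v\le E$.

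By (18), $u_i\psi_i(r_i^k)\asymp E_k\lambda_i^k$. Thus (17) shows that, within a $k$-narrow set,

$$|y_v-y_{v'}|\le\frac\zeta8y_v+\frac{C_0\Gamma E_k}{\zeta\Lambda}$$

for a constant $C_0$. For $t\ge t_0=\zeta E/|\mathcal I|$, take the first $k$ for which the last term is at most $\zeta t/8$. One representative from each $k$-narrow set gives a $(\zeta,t)$-net. Its logarithmic size is at most

$$A(t)=t_*/(2t),\qquad t_*=C'L\Gamma^2E/(\zeta^2\Lambda),$$

for a constant $C'$. This includes the case $k=0$, where one representative suffices.

At $t_1=\max(t_0,t_*)$ the cover has fewer than two sets, so $V$ itself is narrow at that scale. Comparing with $y_0=0$ gives $y_v\le t_1$ for all $v\in V$. Lemma 2(ii) now bounds the error by $4\zeta E+2\zeta E+O(Lt_*/\zeta)$. This is at most $7\zeta E$ for a suitable $\Lambda=\tilde O(1)$. □

**Lemma 7** *With high probability, an instance can be solved to inverse-polynomial accuracy using $\tilde O(|\mathcal I|)$ operations and $\tilde O(1)$ small instances. Their data and inverse accuracies are polynomially bounded.*

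*Proof* Suppose $G(f)-\min G\le\Delta$. Apply Lemma 6 with $E=6\Gamma\Delta$ and $\zeta=1/(336\Gamma)$. The convex functions

$$H(v)=G(f+v)-G(f)=\langle\nabla G(f),v\rangle+D(v),\qquad\tilde H(v)=\langle\nabla G(f),v\rangle+\tilde D(v)$$

then differ by at most $\Delta/8$ on $V$.

Integrating (16) along rays gives $D(v/2)\le2^{-1-1/\Gamma}D(v)$ on $V$. Since $H\ge-\Delta$,

$$H(v)=2H(v/2)+D(v)-2D(v/2)\ge\frac{D(v)}{2\Gamma}-2\Delta .$$

On the boundary of $V$ we thus have $H\ge\Delta$ and $\tilde H\ge7\Delta/8$. Both functions vanish at zero, so both minimizers lie in $V$. The minimizer $\tilde v$ of $\tilde H$ consequently satisfies $G(f+\tilde v)-\min G\le\Delta/4$.

Minimizing $\tilde H$ is a small instance with a linear term. Solving it to inverse-polynomial accuracy reduces the gap to at most $\Delta/2$. Start at $f=0$ with $\Delta=1+\|\nabla G(0)\|^2$. After $O(L)$ rounds the gap is at most $\eta^2/2$. Strong convexity gives the required accuracy and keeps all iterates polynomially bounded. □

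### 5.3 Recursive Acceleration

*Proof of Theorem 2* We show, by induction on a fixed integer $k\ge0$, that for polynomially bounded $R\ge2$ every instance with $N\le R^k$ can be solved in

$$\tilde O\big(R(|\mathcal I|+R^k)\big) \tag{19}$$

operations. If $k=0$, then $G$ is $1$-strongly convex and $2$-smooth, so gradient descent suffices.

Suppose $N\le R^{k+1}$. Put $\kappa=4R^2$ and

$$\Psi(y)=\min_f\big[G(f)+\tfrac\kappa2\|f-y\|^2\big].$$

This Moreau envelope is $\kappa$-smooth and $\frac12$-strongly convex, and it has the same minimizer as $G$. Its gradient is $\kappa(y-f_y)$, where $f_y$ attains the minimum.

Run Nesterov's method from zero, with gradient errors of norm at most $e$. By Schmidt et al. (2011, Proposition 4), its $j$th iterate satisfies

$$\sqrt{\Psi(y_j)-\min\Psi}\le\big(1-(2\kappa)^{-1/2}\big)^{j/2}\sqrt{2(\Psi(0)-\min\Psi)}+2je.$$

Thus $O(RL)$ evaluations of $f_y$, each to inverse-polynomial accuracy, are enough. All iterates remain polynomially bounded.

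After completing the square, each evaluation is an instance with weights $u/(1+\kappa)$. Because $q\ge1/2$, its parameter (15) is at most $R^k/2$. Lemma 7 reduces it to $\tilde O(|\mathcal I|)$ operations and $\tilde O(1)$ instances, each with $\tilde O(R^k)$ indices and parameter at most $R^k$. By induction, each of these costs $\tilde O(R^{k+1})$. This proves (19) for $k+1$.

Finally, choose a constant $k$ with $N^{1/k}\le n^{\gamma/2}$, and set $R=\max(2,N^{1/k})$. The recursion has constant depth, so all polynomial and logarithmic exponents remain constant. □

## 6 Applications and Limits

Section 6.1 removes the parameter $B$ and records some consequences. Section 6.2 gives lower bounds on the error. Section 6.3 examines the cost of exact minimization.

### 6.1 Importance Sampling Without a Known Bound

**Corollary 2** *In the setting of Theorem 1, without a value of $B$, one can compute in $O(n^{1+\gamma})$ operations weights that satisfy (1) and, with high probability,*

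$$\operatorname{dist}(\mu_{\mathbf w},\nu)\lesssim\inf_{B\ge1}\big[\tau(B)+(\log n)^b(B/n)^a\big].$$

*Proof* Run Algorithm 1 for every power of two $B\le2n$, and keep the output with the smallest $\|\mu_{\mathbf w}-\nu\|_\phi$. This comparison needs only the coordinates that occur at proposal samples. The proof of Theorem 1 bounds this norm for each run, and $\tau$ is nonincreasing. For $B>n$ the bound is trivial. □

For example, if $h=d\nu/d\mu\in L_p(\mu)$ with $p>1$, then $\tau(B)\le B^{1-p}\mu(h^p)$. In Case A, taking $B=n^{1/p}$ gives the rate $n^{-(1-1/p)}$, up to logarithms.

Case B with $s=(d+1)/2$ covers energy balancing. The energy distance between $\xi$ and $\nu$ is a constant multiple of $\int|\hat\xi-\hat\nu|^2|\omega|^{-d-1}d\omega$. The region $|\omega|\ge1$ contributes $O(\operatorname{dist}^2)$ by the Fourier description of $H^{-s}$. The region $|\omega|<1$ does too, because the functions $(e^{i\omega\cdot x}-1)/|\omega|$ are bounded in $H^s([0,1]^d)$. For bounded density ratios, the square root of the energy distance is therefore $\tilde O(n^{-1/2-1/(2d)})$.

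### 6.2 Optimality of the Error

**Proposition 1** *For $1\le B\le n$ there are $\mu,\nu$ with $d\nu/d\mu\le B$ such that, with probability at least $1/2$, all real weights have $\operatorname{dist}(\mu_{\mathbf w},\nu)\gtrsim(B/n)^a$.*

*Proof* Let $\nu$ be uniform and $\mu=\nu/B+(1-1/B)\delta_{\mathbf 1}$. By Markov's inequality, with probability at least $1/2$ there are at most $k=3n/B$ distinct samples.

In Case A, fix $t_2,\dots,t_d$. As a function of $t_1$, $F_{\mu_{\mathbf w}}$ is a step function with at most $k$ jumps, while $F_\nu$ is linear with slope $t_2\cdots t_d$. Their squared distance is at least $(t_2\cdots t_d)^2/(12(k+1)^2)$. Integrate over the remaining variables.

In Case B, every quadrature rule with at most $k$ nodes has worst-case error $\gtrsim k^{-s/d}$ on the unit ball of $H^s$ (Novak 1988). □

### 6.3 Exact Weights and Linear Programming

Theorem 1 reaches the worst-case statistical accuracy, up to logarithms, without minimizing the distance exactly. The next result shows what a general high-accuracy solver would achieve.

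**Theorem 3** *Let $A$ have entries in $\{-1,0,1\}$, with $m$ nonzero entries and no zero row or column. Suppose $A\xi=c$ has a solution with all $\xi_j\in[0,1]$. Let $0<\delta\le1$ and $\rho=\delta^2/(3000m^9)$. In $O(m)$ operations one can construct $2m$ points in $[0,1]^2$ and a target with at most $4m$ atoms that have the following property. From any weights (1) that minimize $\|F_{\mu_{\mathbf w}}-F_\nu\|_{L_2}^2$ to within $\rho^3$, one obtains in $O(m)$ operations a vector with all $\xi_j\in[0,1]$ and $\|A\xi-c\|_\infty\le\delta$.*

Linear programs with polynomially bounded integer data and solutions reduce to such systems, with nearly linear size and polynomial loss of accuracy (Ding et al. 2022). The cyclic copying of variables below follows De Loera and Onn (2006).

*Proof* Let row $i$ have $n_i$ nonzero entries, and let $c_i'$ be $c_i$ plus the number of negative ones. The equation in row $i$ becomes

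$$\sum_{j:A_{ij}=1}\xi_j+\sum_{j:A_{ij}=-1}(1-\xi_j)=c_i',\qquad0\le c_i'\le n_i.$$

Number the occurrences of each variable cyclically by $k=0,1,\dots$. For $e\in\{0,1\}$, write $[i,e;j,k]=(\rho i+\rho^2e,\ \rho j+\rho^2k)$. These points are grouped into *blocks* $(i,j)$, *vertical lines* $(i,e)$ and *horizontal lines* $(j,k)$.

Suppose $A_{ij}$ is occurrence $k$ of variable $j$, and set $e=(1+A_{ij})/2$. Create the two proposal points $[i,e;j,k]$ and $[i,1-e;j,k+1]$. Spread target mass $1/m$ over the points $[i,e';j,k']$, where $e'=1$ with probability $c_i'/n_i$ and $k'$ is independently uniform on $\{k,k+1\}$. In units of $1/m$, each occupied block and each horizontal line has target mass $1$, and the vertical line $(i,1)$ has target mass $c_i'$.

Given a solution, put masses $\xi_j/m$ and $(1-\xi_j)/m$ on the two proposal points. All block and line masses then match the target. The distribution functions agree unless both arguments are at most $(m+1)\rho$ and one lies in an interval $[\rho i,\rho i+m\rho^2]$ with $1\le i\le m$. This region has area at most $4m^3\rho^3$. Near-optimal weights therefore have squared distance at most $5m^3\rho^3$.

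For such weights, each block or line discrepancy is a signed sum of at most four values of $F_{\mu_{\mathbf w}}-F_\nu$. Each value is attained on a rectangle of area at least $\rho^2/4$. In units of $1/m$, every such discrepancy is thus at most $\eta=18m^{5/2}\sqrt\rho$.

Let $\xi_{j,k}$ and $\xi_{j,k}'$ be the two proposal masses in these units. The blocks and horizontal lines give

$$|\xi_{j,k}+\xi_{j,k}'-1|\le\eta,\qquad|\xi_{j,k}'+\xi_{j,k+1}-1|\le\eta.$$

Set $\xi_j=\min(1,\xi_{j,0})$. Then $\xi_{j,k}$ and $\xi_{j,k}'$ are within $2m\eta$ of $\xi_j$ and $1-\xi_j$, respectively. The vertical line $(i,1)$ now gives $|(A\xi-c)_i|\le3m^2\eta\le\delta$. □

## 7 Conclusion

In fixed dimension, and with the stated access to the target, samples from an unknown proposal can be reweighted in almost-linear time. For bounded density ratios the error is worst-case optimal up to logarithms, and the weights are nonnegative and exceed the ratio bound by at most a factor $O(\log^2n)$. High-accuracy minimization on arbitrary inputs, by contrast, contains linear programming.

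These results are asymptotic and assume real arithmetic. The hidden factors grow quickly with $d$ and $1/\gamma$, the algorithm has not been implemented, and we do not claim that the logarithmic exponents are sharp. We leave open whether the same running time is possible for the supremum distance between distribution functions, or for Sobolev orders $s>d$.
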